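# Beyond the Rayleigh Quotient: Spectral Energy Sets the Message-Passing Limit for Rare Anomalies in Degree-Balanced Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for graph anomaly detection (GAD) rest on two beliefs: (1) anomalies are exposed by a shift of spectral energy that the Rayleigh Quotient measures, and (2) homophily disparity is an obstacle that calls for node-wise filter selection. We test both in degree-balanced block models with finitely many hidden connectivity patterns and features that depend only on the label. The graph size tends to infinity first. Anomalies then become rare and degrees large, at the Kesten–Stigum scale.

In this limit, the spectral energy distributions of the abnormal patterns determine the best AUROC of all message-passing detectors at every fixed depth, and a network of global filters approaches it. They also determine a threshold $\Delta_c$ for the feature strength. Above it, a constant fraction of the anomalies is found with precision tending to one, and almost all are found under an irreducibility condition. Below it, no depth improves on the AUPRC of random guessing by more than a constant factor, provided the hidden patterns are subcritical and the abnormal ones have distinct homophily profiles.

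For one abnormal pattern and uniform expected degrees,
$$\Delta_c^2=\log(1+1/\Gamma)-1/(1+\Gamma),$$
where $\Gamma$ is the $\chi^2$-divergence of the anomalies' spectral energy distribution from that of white noise. In this case the Rayleigh Quotient supplies only the first term of $\Gamma$, and disparity among normal nodes lowers the threshold.

## 1 Introduction

Graph anomaly detection looks for a small set of abnormal nodes in an attributed graph. Much recent work starts from the observation that anomalies move spectral energy toward high frequencies, and summarizes this "right-shift" by the Rayleigh Quotient (Tang et al., 2022; Lin et al., 2024). Shifts toward low frequencies have since been reported as well (Liu et al., 2026b). These results describe how anomalies change the spectrum. They do not say how well the anomalies can then be found.

Liu et al. (2025) add a second ingredient, homophily disparity: local homophily differs between the classes and among the nodes of each class. Their APF framework pre-trains with the Rayleigh Quotient and then mixes a low-pass and a high-pass filter node by node. Its supporting theorem, set in the Anomalous Stochastic Block Model (ASBM), assumes an oracle that reveals the connectivity pattern of every node. This leaves a basic question: *When the patterns are hidden, which property of the spectrum decides whether rare anomalies can be detected, and what does homophily disparity cost?*

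**Present Work.** We answer this question for message passing in a degree-balanced ASBM with any finite number of patterns, in the limit of rare anomalies and large degrees specified in Section 2.

- Theorem 1 computes the optimal AUROC at every fixed depth from spectral energy distributions, and gives a network that approaches it without a pattern oracle.
- Theorem 2 locates a threshold above which anomalies are found with precision $1-o(1)$. Under two further conditions, AUPRC stays at the order of the anomaly rate below the threshold, whatever the depth.
- Theorem 3 gives the threshold in closed form for one abnormal pattern, arbitrarily many normal patterns, and uniform expected degrees.

The closest earlier thresholds concern one small community in a homogeneous background (Montanari, 2015; Hajek et al., 2015; Saad & Nosratinia, 2018). There a single one-hop statistic is decisive. With hidden patterns every hop contributes, and two models with the same Rayleigh Quotient can lie on opposite sides of the threshold.

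## 2 Preliminary

This section fixes the model and the performance measures. Appendix A describes the local limit, and Appendix B discusses related work.

**Graph Anomaly Detection.** Each of $n$ nodes has a feature $x_i$ and a hidden label $y_i$, which equals 1 for anomalies.

**Definition 1 (Latent-pattern model).** Fix a set $\mathcal A$ of $r$ abnormal patterns and a finite set $\mathcal N$ of normal patterns, with positive probability vectors $\alpha$ and $\beta$. Each node independently draws:

- a hidden pattern $\tau_i$, with probabilities $p_s=\pi\alpha_s$ on $\mathcal A$ and $p_s=(1-\pi)\beta_s$ on $\mathcal N$, which sets $y_i=\mathbf 1\{\tau_i\in\mathcal A\}$;
- an independent degree parameter $\theta_i\in[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, scaled so that $\mathbb E\theta^2=\mathbb E\theta$;
- a feature $x_i$ whose conditional law is $\mathbb P_{y_i}$.

Edges appear independently with probability $d\,\theta_i\theta_jW(\tau_i,\tau_j)/(n\mathbb E\theta)$. The kernel $W$ is symmetric and *degree-balanced*, meaning that $P(s,t)=W(s,t)p_t$ is a stochastic matrix.

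The ASBM is the case $|\mathcal A|=|\mathcal N|=2$ with Gaussian features, once its edge rule is symmetrized and normalized so that $\theta_i$ alone sets the expected degree.

Put $\ell=d\mathbb P_1/d\mathbb P_0$ and assume $\mathbb E_0\ell^4<\infty$. The *feature strength* $\Delta>0$ is given by $\Delta^2=\log\mathbb E_0\ell^2$. For Gaussian features with a common covariance, $\Delta$ is the Mahalanobis distance between the class means. We write $\theta^*$ for the size-biased version of $\theta$, so $\mathbb E\theta^*=1$.

**Asymptotic Regime.** All results use the following limit. First $n\to\infty$. Then $\pi\to0$ and $d\to\infty$, with $\alpha,\beta$ and the laws of $\theta$ and the features fixed. The kernel may vary, subject to $W\ge w_0>0$ for a fixed $w_0$ and
$$M^\pi_{st}:=\sqrt{d\,p_sp_t}\,\big(W(s,t)-1\big)\longrightarrow M_{st}.$$
Thus the nontrivial eigenvalues of $P$ are $O(d^{-1/2})$, the Kesten–Stigum scale. No other relation between $\pi$ and $d$ is imposed.

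**Local Homophily.** For $s,t\in\mathcal A$, the excess $k$-hop homophily is
$$G_k(s,t)=\lim d^{k/2}\big(P^k(s,t)-p_t\big)=(M^k)_{st}\sqrt{\alpha_t/\alpha_s}.$$
The *homophily profile* of $s$ is the sequence $((G_k\mathbf 1)(s))_{k\ge1}$.

**Detectors.** A depth-$L$ detector scores a node by an arbitrary, possibly randomized, function of its $L$-hop neighborhood and the features in it. It may use all model parameters. This covers every $L$-layer message-passing network, including APF once its weights and normalizing constants are fixed. AUROC, AUPRC (average precision), precision and recall denote their values as $n\to\infty$. Random guessing has AUPRC $\pi$.

## 3 Methodology

### 3.1 Spectral Pre-Training

**Spectral Energy Distribution.** Discard isolated nodes. Let $\mathbf D$ be the degree matrix, and let $(\lambda_i,\mathbf u_i)$ be the eigenpairs of the normalized Laplacian. Rescale frequencies by $\omega_i=\sqrt{d\,\mathbb E\theta}\,(1-\lambda_i)$. The cross-energy of two signals is the measure
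$$\mathcal E_{f,g}=\frac1{\operatorname{tr}\mathbf D}\sum_i\langle\mathbf u_i,\mathbf D^{1/2}f\rangle\langle\mathbf u_i,\mathbf D^{1/2}g\rangle\,\delta_{\omega_i}.$$
For $s,t\in\mathcal A$ and $f_s=\mathbf 1\{\tau=s\}-p_s$, set
$$\rho_{st}=\lim\mathcal E_{f_s,f_t}/p_s,\qquad \rho=\sum_{s,t}\alpha_s\rho_{st}.$$
Then $\rho$ is the spectral energy distribution of the centered anomaly indicator. The Rayleigh Quotient of that signal records only the mean of $\rho$.

**Label-free Anomaly Indicator.** Let $\rho_0$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the Chebyshev polynomials $U_k(\omega/2)$.

**Lemma 1.** *The limits $\rho_{st}$ exist, have compact support, and satisfy*
$$\int U_k(\omega/2)\,d\rho_{st}=(\mathbb E\theta)^{k/2}G_k(s,t)\qquad(k\ge0).$$
*White noise has energy distribution $\rho_0$. If $f$ is a bounded centered function of the feature whose class means differ by $\delta\neq0$, and $f'$ is a random shuffle of $f$ over the nodes, then*
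$$(\mathcal E_{f,f}-\mathcal E_{f',f'})/(\pi\delta^2)\to\rho-\rho_0 .$$

For Gaussian features, the unlabeled feature distribution determines $\pi$, $\delta$ and $\ell$. If also $r=1$, comparing real with shuffled features therefore identifies every $G_k$ without labels. Shuffling is also the corruption used by DGI (Veličković et al., 2019).

### 3.2 Oracle-Free Detection

**Signal Recursion.** Let $\Psi(z)=e^{\Delta^2}\mathbb Ee^{\theta^*z}-1-z$, applied to matrices entrywise. Define $r\times r$ matrices
$$m_0=0,\qquad m_L=\sum_{k=1}^LG_k\,\Psi(m_{L-k})\,G_k^\top, \tag{1}$$
and let
$$\Delta_c=\sup\{\Delta\ge0:(m_L)\text{ is bounded}\}.$$
By Lemma 1, these quantities depend on the kernel only through the measures $\rho_{st}$.

**Filter Network.** Each directed edge $j\to i$ carries three vectors in $\mathbb R^{\mathcal A}$ at layer $L\ge0$:
$$\begin{aligned}
F^{(L)}_{j\to i}&=\sum_{k=1}^Ld^{-k/2}G_k\sum_{j_1,\dots,j_k}z^{(L-k)}_{j_k\to j_{k-1}},\\
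O^{(L)}_{j\to i}(s)&=\ell(x_j)\exp\Big(F^{(L)}_{j\to i}(s)-\frac{\deg j}{2d}\,m_L(s,s)\Big),\\
z^{(L)}_{j\to i}&=\operatorname{clip}_{B_L}\big(O^{(L)}_{j\to i}-\mathbf 1-F^{(L)}_{j\to i}\big)-\text{its mean}.
\end{aligned}\tag{2}$$
The inner sum runs over non-backtracking walks $j=j_0,j_1,\dots,j_k$ with $j_1\ne i$. Clipping restricts each coordinate to $[-B_L,B_L]$. The score of node $j$ is $\sum_s\alpha_sO^{(L)}_j(s)$, computed with no neighbor excluded. Every node uses the same filters, and the number of normal patterns never enters.

**Amplification.** To reach high precision, we append rounds that apply a fixed polynomial to two-hop averages over disjoint groups of neighbors. Appendix G gives the construction.

### 3.3 Theoretical Insights

The following theorems concern Definition 1 in the regime of Section 2.

**Theorem 1 (Optimal performance at fixed depth).** *Fix $L$. Let $R,R'$ be independent copies of*
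$$\ell(x)\sum_{s\in\mathcal A}\alpha_s\exp\big(\sqrt\theta\,\xi_s-\theta\,m_L(s,s)/2\big),$$
*where $x\sim\mathbb P_0$, $\xi\sim N(0,m_L)$ and $\theta$ are independent. The best AUROC of depth-$L$ detectors converges to $\frac12\mathbb E\max(R,R')$. For every $\varepsilon>0$, network (2) with suitable fixed clipping levels comes within $\varepsilon$ of this value. Every depth-$L$ detector has AUPRC $O(\pi)$.*

Fixed depth thus never gives a nonvanishing AUPRC. The next theorem decides whether growing depth does.

**Theorem 2 (Sharp threshold).**

*(i) Suppose $\Delta<\Delta_c$, $\|M\|<1$, and the abnormal patterns have distinct homophily profiles. There is a constant $C$ such that, for all small $\pi$, every detector of every depth has AUPRC at most $C\pi$. Moreover, every detector $c$ with values in $[0,1]$ satisfies $|\mathbb E[c\mid\tau=t]-\mathbb Ec|\le C\sqrt\pi$ for all $t\in\mathcal N$.*

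*(ii) Suppose $\Delta>\Delta_c$. Then $\mathcal A_\infty=\{s:m_L(s,s)\to\infty\}$ is nonempty. A detector of depth $O(\log\log(1/\pi))$ flags a $1-o(1)$ fraction of the anomalies with patterns in $\mathcal A_\infty$, with precision $1-O(\pi)$. It depends on the kernel only through the $\rho_{st}$.*

*In (ii), suppose also that no nonempty proper $S\subset\mathcal A$ has $G_2\mathbf 1_S=0$ outside $S$. Then $\mathcal A_\infty=\mathcal A$, and AUPRC tends to 1.*

The profile condition and the last condition are vacuous for $r=1$. The condition $\|M\|<1$ says that the hidden patterns are below the Kesten–Stigum bound. If an eigenvector with eigenvalue of modulus at least 1 is not orthogonal to $(\sqrt\alpha,0)$, then
$$\alpha^\top m_L\alpha\ge(e^{\Delta^2}-1)\sum_{k=1}^L(\alpha^\top G_k\mathbf 1)^2\to\infty.$$
In that case $\Delta_c=0$, and (ii) applies.

**Theorem 3 (The $\chi^2$ law).** *Let $r=1$ and $\theta\equiv1$, with any number of normal patterns. Put $\Gamma=\chi^2(\rho\,\|\,\rho_0)\in[0,\infty]$. Then $\Gamma=\sum_{k\ge1}G_k^2$ and*
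$$\Delta_c^2=\log\Big(1+\frac1\Gamma\Big)-\frac1{1+\Gamma}. \tag{3}$$
*Let $h^a$ be the expected local homophily of an anomaly, and let $h(t)$ be that of normal pattern $t$. Define*
$$b=\lim\sqrt d\,(h^a-\pi),\qquad\kappa=\lim\frac d\pi\operatorname{Var}_{t\sim\beta}h(t).$$
*If $|b|<1$, then*
$$\Gamma\ge\frac{b^2}{1-b^2}+\kappa^2, \tag{4}$$
*with equality when $\kappa=0$.*

## 4 Model Analyses

This section stays in the setting of Theorem 3.

**Direction of the Shift.** Reflecting $\rho$ leaves $\Gamma$ unchanged, so a left-shift and its mirror image have the same threshold. The Rayleigh Quotient of the anomaly indicator is $1-(b+o(1))/\sqrt d$. It accounts for only the first term, $G_1^2=b^2$, of $\Gamma$.

**Benefit of Homophily Disparity.** The right side of (3) is strictly decreasing in $\Gamma$. By (4), for a given class-level homophily $|b|<1$, the threshold is highest exactly when $\kappa=0$. Disparity among normal nodes strictly lowers it.

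**Detection with an Uninformative Rayleigh Quotient.** Take one abnormal pattern $a$ and two equally likely normal patterns $t=\pm1$. Fix $\sigma,\kappa\in(0,1)$, let $d=\kappa/(\pi\sigma^2)$, and set
$$W(a,a)=1,\qquad W(a,t)=1+\sigma t,\qquad W(t,t')=1-\frac{\pi\sigma(t+t')}{1-\pi}.$$
The anomalies have the Rayleigh Quotient of white noise, as they would in an Erdős–Rényi graph, where $\Delta_c=\infty$.

Here, however, $M_{a,\pm1}=\pm\sqrt{\kappa/2}$ and the diagonal blocks of $M$ vanish. Hence $\|M\|=\sqrt\kappa$, $G_{2k}=\kappa^k$ and $G_{2k+1}=0$. This gives
$$\frac{d\rho}{d\rho_0}=\frac{1+\kappa}{(1+\kappa)^2-\kappa\omega^2},\qquad\Delta_c^2=\kappa^2-1-2\log\kappa .$$
The threshold tends to 0 as $\kappa\to1$. Energy moves to both ends of the spectrum, which is consistent with the benefit of dual filters observed by Liu et al. (2025).

**Cost of the Oracle.** In the same example, let an oracle reveal each node's sign, with a fair coin for anomalies. The signed neighbor count has mean $(1-\pi)\sigma d$ at an anomaly and $O(1)$ at a normal node. Thresholding it errs with probability $e^{-\Omega(d)}=o(\pi)$, so AUPRC tends to 1 for every $\Delta$.

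Without the oracle, Theorem 2(i) gives AUPRC $O(\pi)$ for $\Delta<\Delta_c$. It also shows that no message-passing gate predicts the signs with a nonvanishing advantage. Below the threshold, such a gate cannot replace the oracle.

## 5 Conclusion

For rare anomalies in degree-balanced block models of large degree, spectral energy distributions determine what message passing achieves at fixed depth. Under the conditions of Theorem 2, they also determine where precision jumps from near zero to near one. With one abnormal pattern and uniform expected degrees, the decisive quantity is a $\chi^2$-divergence from white noise, and homophily disparity among normal nodes adds to it.

## A Detailed Preliminaries

**Local Limit.** We use the local convergence of inhomogeneous random graphs (Bollobás et al., 2007; van der Hofstad, 2024, Chapter 3). For fixed $\pi,d,L$, the empirical law of the marked $L$-hop neighborhoods converges in probability to that of the following tree.

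The root has pattern law $p$ and degree parameter $\theta$. A node with pattern $s$ and parameter $\theta$ has $\mathrm{Poisson}(d\theta)$ children. The children have independent patterns from $P(s,\cdot)$ and independent parameters distributed as $\theta^*$. Features are drawn given the labels. The patterns therefore form a stationary Markov chain that is independent of the shape of the tree.

We call this the *full tree*. A *branch* is the same tree with root parameter $\theta^*$. In formulas that apply to both, $\theta$ denotes the parameter of the root.

**Notations.** Let $(Jx)_s=\sqrt{\alpha_s}\,x(s)$ on $\mathcal A$ and $0$ on $\mathcal N$. Its left inverse is $(J^+y)(s)=y_s/\sqrt{\alpha_s}$, so $G_k=J^+M^kJ$.

Let $R_s$ be the posterior probability of root pattern $s$ given the depth-$L$ observation, divided by $p_s$. Equivalently, $R_s$ is the density of the observation given $s$ with respect to its unconditional law. Set
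$$v^{(L)}_s=\sqrt{p_s/\pi}\,(R_s-1),\qquad v^{(-1)}=0,\qquad R_{\mathcal A}=\sum_{s\in\mathcal A}\alpha_sR_s.$$

The Taylor coefficients of $\Psi$ are nonnegative and nondecreasing in $\Delta$. By the Schur product theorem, $m_L$ is positive semidefinite, and it is nondecreasing in both $L$ and $\Delta$ in the order $\preceq$.

**Aggregation.** For a centered statistic $f$ of a branch, let $\mathsf Hf=d^{-1/2}\sum_jf_j$, summed over the children of the root. Put $\mu(f)_s=\sqrt{p_s/\pi}\,\mathbb E[f\mid s]$. Then $\pi|\mu(f)|^2\le\mathbb Ef^2$. If $f$ has depth $L$, then $\mu(f)=\mathbb E[fv^{(L)}]$.

The compound Poisson formulas give
$$\begin{aligned}
\mathbb E[\mathsf Hf\mid s,\theta]&=\theta\sqrt{\pi/p_s}\,(M^\pi\mu(f))_s,\\
\operatorname{Var}(\mathsf Hf\mid s,\theta)&=\theta\sum_tP(s,t)\,\mathbb E[f^2\mid t].
\end{aligned}\tag{5}$$
Averaging over $s$ and $\theta$ yields
$$\mathbb E(\mathsf Hf)^2=\mathbb E\theta\;\mathbb Ef^2+\mathbb E\theta^2\;\pi|M^\pi\mu(f)|^2\le C\,\mathbb Ef^2. \tag{6}$$

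## B Related Works

**Graph Anomaly Detection.** Tang et al. (2022) prove a right-shift in a Gaussian anomaly model, and Lin et al. (2024) sample subgraphs by maximizing the Rayleigh Quotient. Han et al. (2024) and Liu et al. (2025; 2026a) state separability results for mixed patterns, with filters assigned by the true patterns. Baranwal et al. (2023) study local Bayes optimality of message passing. Altenburger & Ugander (2018) observed that variation in linking preferences creates two-hop similarity. That is the mechanism behind the example in Section 4.

**Hidden Community Recovery.** For one small community in a homogeneous background, Montanari (2015) and Hajek et al. (2015) obtain the local threshold $\lambda=1/e$, where $\lambda$ corresponds to our $b^2$. Kadavankandy et al. (2016) add side information. Saad & Nosratinia (2018) prove the threshold $\lambda e^{\Delta^2}=1/e$, in our notation. Caltagirone et al. (2016) derive the Gaussian recursion for two degree-balanced classes. The case $\kappa=0$ of (3) is the degree-balanced counterpart of these results.

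We take the tree reduction, the Poisson identity for likelihood ratios and the Gaussian approximation from this literature. The link between linearized belief propagation and non-backtracking walks is also known (Abbe & Sandon, 2015), as is the link between those walks and Chebyshev polynomials (Alon et al., 2007). Our contribution is the reduction of an arbitrary kernel to its spectral energy distributions, with the matching bounds and the $\chi^2$ law.

## C Limitations

The impossibility result concerns message passing whose depth may depend on $\pi$ and $d$ but not on $n$. It is not a bound on all algorithms. We do not treat $\Delta=\Delta_c$, or unbounded depth when the two conditions of Theorem 2(i) fail. Degrees carry no pattern information in our model, and features carry none beyond the label. Label-free identification is a population statement. We give no finite-sample rates and report no experiments.

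## D Proof of Lemma 1

Put $\bar d=d\,\mathbb E\theta$. The $k$-th moment of $\mathcal E_{f,g}$ is $\bar d^{k/2}\,\mathbb E[f(X_0)g(X_k)]$, where $X$ is the stationary random walk on the graph. As $n\to\infty$, the $k$-th moment of $\mathcal E_{f_s,f_t}/p_s$ therefore tends to
$$\bar d^{k/2}\sum_{j\le k}\mathbb P(\operatorname{dist}(X_0,X_k)=j)\,\big(P^j(s,t)-p_t\big).$$
The walk now runs on a tree with independent degrees $1+\mathrm{Poisson}(d\theta^*)$. These satisfy $\mathbb E\deg^{-1}=(1+o(1))/\bar d$, and $\mathbb E\deg^{-i}=O(d^{-i})$ for each $i$.

A walk that ends at distance $j$ takes $(k-j)/2$ steps toward $X_0$. Each step to a specified visited neighbor has probability $1/\deg$. If every outward step enters a new node, the inward steps leave distinct nodes. All other walks cost a further factor $O(1/d)$. The probability above is thus
$$(N_{k,j}+o(1))\,\bar d^{-(k-j)/2},$$
where $N_{k,j}$ counts nonnegative $\pm1$ paths of length $k$ from 0 to $j$.

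The moment therefore converges to $\sum_jN_{k,j}(\mathbb E\theta)^{j/2}G_j(s,t)$. This grows at most exponentially in $k$, so the method of moments and polarization give compactly supported limits. The Chebyshev recurrence gives $\omega^k=\sum_jN_{k,j}U_j(\omega/2)$, which proves the identity. For white noise only $j=0$ contributes, giving $\rho_0$.

Finally, the correlations of $f$ and $f'$ agree at distance 0. At distance $j\ge1$ they differ by $\delta^2\operatorname{Cov}(y_0,y_j)$. The same difference arises between $\delta(y-\pi)$ and white noise of variance $\delta^2\pi(1-\pi)$. This proves the last claim. ∎

## E One Layer of Optimal Inference

For $Q\succeq0$, define
$$m[Q]=J^+MQM(J^+)^\top,\qquad\mathcal S(Q)=MQM+J\,\Psi(m[Q])\,J^\top.$$

**Lemma 2.** *Along any subsequence of our limit, let $L\ge-1$ vary arbitrarily. Let $v=v^{(L)}$ on a branch, and let $v'=v^{(L+1)}$ on a branch or on the full tree. Suppose $\mathbb E|v|^4$ is bounded and $\mathbb Evv^\top\to Q$. Put $H=\mathsf H(M^\pi v)$ and $m=m[Q]$.*

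*(a) $(\theta,\ell,H)$ converges in law to $(\theta,\ell,\sqrt\theta\,\xi)$. Here $\theta$, $\ell$ and $\xi\sim N(0,MQM)$ are independent, and $\ell$ has its law under $\mathbb P_0$. Moreover,*
$$\begin{aligned}
v'_t&=H_t+o_P(1)&&(t\in\mathcal N),\\
v'_s&=\sqrt{\alpha_s}\big(\ell\,e^{H_s/\sqrt{\alpha_s}-\theta m(s,s)/2}-1\big)+o_P(1)&&(s\in\mathcal A).
\end{aligned}$$

*(b) $\limsup\mathbb E|v'|^4\le B(\operatorname{tr}Q)$ for a nondecreasing function $B$ that does not depend on the bound on $\mathbb E|v|^4$.*

*(c) On a branch, $\mathbb Ev'v'^\top\to\mathcal S(Q)$.*

*Proof.* **Change of measure.** Under a reference law $\mathbb Q$, give the root a feature from $\mathbb P_0$ and $\mathrm{Poisson}(d\theta)$ independent unconditioned branches.

Given root pattern $s$, the observation at a child has density $\sum_tP(s,t)R_t=1+u_s\ge w_0$, where
$$u_s=\sqrt{\pi/(dp_s)}\,(M^\pi v)_s,\qquad\mathbb Eu_s=0.$$
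Put $Z_s=\prod_j(1+u^j_s)$, with the product over the children. The density of the whole observation given $s$ is $\Lambda_s=\ell Z_s$ on $\mathcal A$ and $\Lambda_s=Z_s$ on $\mathcal N$. The unconditional density is $\bar\Lambda=\sum_sp_s\Lambda_s$, and $R'_s=\Lambda_s/\bar\Lambda$.

We use the Poisson identity
$$\mathbb E_{\mathbb Q}\Big[\prod_jg(u^j)\,\Big|\,\theta\Big]=\exp\big(d\theta\,\mathbb E[g(u)-1]\big). \tag{7}$$
Below, $B$ denotes bounds that depend only on the model and, monotonically, on $\operatorname{tr}Q$. They hold eventually along the subsequence. With $c_k=d\theta\,\mathbb Eu_s^k$,
$$c_2\le B\pi/p_s,\qquad d\,\mathbb E|u_s|^k=o\big((\pi/p_s)^{k/2}\big)\quad(k=3,4). \tag{8}$$

**Gaussian limit.** Work under $\mathbb Q$. Given $\theta$, the vector $H$ is a centered compound Poisson sum. Its covariance tends to $\theta MQM$, and its jumps have total third moment $O(d^{-1/2})$. This gives the stated limit law.

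Note that $\sum_ju^j_s=\sqrt{\pi/p_s}\,H_s$. For $s\in\mathcal A$, (8) gives $\sum_j|u_s^j|^3\to0$ and $\sum_j(u_s^j)^2-\theta m(s,s)\to0$ in probability. Hence
$$\log Z_s=H_s/\sqrt{\alpha_s}-\theta m(s,s)/2+o_P(1).$$

For $t\in\mathcal N$ and given $\theta$, the variable $Z_t-1-\sum_ju^j_t$ has second moment $e^{c_2}-1-c_2=O(\pi^2)$. So
$$Z_t=1+\sqrt{\pi/p_t}\,H_t+O_P(\pi).$$
Degree balance gives $\sum_s\sqrt{p_s}H_s=0$, summed over all patterns. The first-order terms of the normal patterns in $\bar\Lambda$ therefore add up to $-\pi\sum_{s\in\mathcal A}\sqrt{\alpha_s}H_s$, and $\bar\Lambda=1+O_P(\pi)$. The two expansions of $v'$ follow. Since $\mathbb E_{\mathbb Q}\bar\Lambda=1$, Scheffé's lemma transfers these statements to the true law. This proves (a).

**Fourth moments.** Let $s\in\mathcal A$ and fix any $t\in\mathcal N$. Since $\bar\Lambda\ge p_tZ_t$,
$$\mathbb ER_s'^4=\mathbb E_{\mathbb Q}[\Lambda_s^4\bar\Lambda^{-3}]\le p_t^{-3}\,\mathbb E_0\ell^4\;\mathbb E_{\mathbb Q}[Z_s^4Z_t^{-3}].$$
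For $x,y\ge w_0-1$,
$$(1+x)^4(1+y)^{-3}\le1+4x-3y+C(x^2+x^4+y^2).$$
By (7) and (8), $\mathbb ER_s'^4\le B$. Likewise $\mathbb E_{\mathbb Q}\Lambda_s^4\le B$.

For $t\in\mathcal N$, (7) gives
$$\mathbb E_{\mathbb Q}[(Z_t-1)^4\mid\theta]=e^{6c_2+4c_3+c_4}-4e^{3c_2+c_3}+6e^{c_2}-3.$$
The linear terms of the expansion add up to $c_4$, so (8) bounds this by $B\pi^2$. Minkowski's inequality then gives $\mathbb E_{\mathbb Q}(\bar\Lambda-1)^4\le B\pi^2$. Using $R'_t\le1/p_t$ on the event $\bar\Lambda<1/2$,
$$\mathbb E(R'_t-1)^4\le8\,\mathbb E_{\mathbb Q}(Z_t-\bar\Lambda)^4+p_t^{-4}\,\mathbb Q(\bar\Lambda<1/2)\le B\pi^2.$$
This proves (b).

**Second moments.** By (b), the second moments of $v'$ converge to those of the limit in (a). On $\mathcal A\times\mathcal A$ these are
$$\sqrt{\alpha_s\alpha_t}\,\big(e^{\Delta^2}\mathbb Ee^{\theta^*m(s,t)}-1\big)=\mathcal S(Q)_{st}.$$
The remaining entries equal $(MQM)_{st}$, by Gaussian integration by parts and $\mathbb E\theta^*=1$. ∎

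## F Proof of Theorem 1

**Optimal score.** Put $Q_{-1}=0$ and $Q_L=\mathcal S(Q_{L-1})$. Unrolling the recursion gives $m[Q_{L-1}]=m_L$ and
$$Q_L=\sum_{k=0}^LM^kJ\,\Psi(m_{L-k})\,J^\top M^k. \tag{9}$$
By induction, Lemma 2 applies at every fixed depth, with $\mathbb Ev^{(L)}v^{(L)\top}\to Q_L$ on a branch. On the full tree, $R_{\mathcal A}$ converges in law to $R$ and has bounded fourth moment.

The abnormal law of the observation has density $R_{\mathcal A}$. The normal law is within $\pi$ of the unconditional law in total variation. Draw two independent unconditional observations and select the one with the higher score, breaking ties at random. By symmetry, AUROC is half the expected value of $R_{\mathcal A}$ at the selected observation, up to $O(\pi)$.

The score $R_{\mathcal A}$ maximizes this expectation, which gives the stated limit. A score within $\varepsilon$ of $R_{\mathcal A}$ outside an event of probability $\varepsilon$ loses $O(\sqrt\varepsilon)$, by Cauchy–Schwarz.

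**AUPRC.** Let $E$ be a flagging event with recall $\eta$. Hölder's inequality gives
$$\eta=\mathbb E[R_{\mathcal A}\mathbf 1_E]\le\|R_{\mathcal A}\|_4\,\mathbb P(E)^{3/4}.$$
Its precision $\pi\eta/\mathbb P(E)$ is therefore at most $\pi\|R_{\mathcal A}\|_4^{4/3}\eta^{-1/3}$. Integrating over recall gives
$$\mathrm{AUPRC}\le\tfrac32\,\pi\,\|R_{\mathcal A}\|_4^{4/3}. \tag{10}$$

**The network.** On the tree, define
$$\hat v^{(-1)}=0,\qquad\hat H^{(L)}=\mathsf H(M\hat v^{(L-1)}),\qquad\hat v^{(L)}=\hat H^{(L)}+Jz^{(L)}.$$
Then $\hat H^{(L)}=\sum_{k=1}^L\mathsf H^k(M^kJz^{(L-k)})$, so $J^+\hat H^{(L)}=F^{(L)}$. We show by induction that suitable clipping levels make
$$\limsup\|\hat v^{(L)}-v^{(L)}\|_2\ \text{ arbitrarily small}. \tag{11}$$

Let $H=\mathsf H(M^\pi v^{(L-1)})$ and $\zeta=v^{(L)}-H$. The coordinates of $M^\pi v^{(L-1)}$ have bounded $\mu$. By (6), $\mathbb E|H|^2$ therefore converges to the second moment of the limit law of $H$. Thus $|H|^2$, and hence $|\zeta|^2$, is uniformly integrable. By Lemma 2(a), the normal coordinates of $\zeta$ tend to 0 in $L^2$.

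First choose $B_L$ so that clipping changes $J^+\zeta$ by little in $L^2$. Then use (6) and the induction hypothesis to choose the earlier levels so that $\|\hat H^{(L)}-H\|_2$ is as small as needed.

The argument of the clip in (2) is a continuous function of $(\ell,\hat H^{(L)},\deg/d)$. The pair $(\ell,H)$ is tight, and $\deg/d-\theta\to0$ in probability. By Lemma 2(a), this argument is close to $J^+\zeta$ in probability. The clipped versions are then close in $L^2$. Centering cannot increase the $L^2$ distance to the centered vector $J^+\zeta$, which proves (11).

The same continuity argument at the root of the full tree shows that the score is close to $R_{\mathcal A}$ in probability. ∎

## G Proof of Theorem 2

### G.1 Below the Threshold

**A strict barrier.** Choose $\Delta'\in(\Delta,\Delta_c)$, and mark the objects defined with $\Delta'$ by a prime. Then $m'_L$ increases to a limit $m'$. By (9) and $\|M\|<1$, the matrices $Q'_L$ increase to a limit $Q'$. It satisfies
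$$m[Q']=m',\qquad Q'-MQ'M=J\Psi'(m')J^\top.$$

For every $k\ge1$ we have $m'\succeq(e^{\Delta'^2}-1)(G_k\mathbf 1)(G_k\mathbf 1)^\top$. Since the profiles are distinct, $m'$ is the Gram matrix of distinct vectors $\phi_s$.

For $\theta>0$, the entrywise exponential $e^{\theta m'}$ is the Gram matrix of the functions $\exp(\sqrt\theta\langle\phi_s,Z\rangle-\theta|\phi_s|^2/2)$ of a standard Gaussian $Z$. These functions are linearly independent. Hence
$$\Psi'(m')-\Psi(m')=(e^{\Delta'^2}-e^{\Delta^2})\,\mathbb Ee^{\theta^*m'}\succ0.$$
Put $Q^\star=Q'+\varepsilon(I-M^2)^{-1}$. For small $\varepsilon>0$, continuity gives
$$Q^\star-\mathcal S(Q^\star)=\varepsilon I+J\big(\Psi'(m')-\Psi(m[Q^\star])\big)J^\top\succeq\varepsilon I.$$

**Uniformity in depth.** Let $K=B(\operatorname{tr}Q^\star)+1$, and consider the following property of a branch:
$$\mathbb Ev^{(L)}v^{(L)\top}\preceq Q^\star,\qquad\mathbb E|v^{(L)}|^4\le K. \tag{12}$$
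We claim that, for all small $\pi$ and every $L$, (12) at depth $L$ implies (12) at depth $L+1$. It also implies $\mathbb E|v^{(L+1)}|^4\le K$ on the full tree.

Otherwise there is a subsequence with violating depths $L(\pi)$. Pass to a further subsequence on which the second moments at depth $L(\pi)$ converge to some $Q\preceq Q^\star$. By Lemma 2, the next fourth moments have limit superior at most $K-1$. The next second moments on a branch converge to
$$\mathcal S(Q)\preceq\mathcal S(Q^\star)\preceq Q^\star-\varepsilon I.$$
This contradicts the violation.

Property (12) holds at $L=-1$, and therefore at all depths. The AUPRC bound now follows from (10). For $t\in\mathcal N$,
$$|\mathbb E[c\mid t]-\mathbb Ec|=\sqrt{\pi/p_t}\,\big|\mathbb E[c\,v^{(L)}_t]\big|\le C\sqrt\pi .$$
This proves (i).

### G.2 Above the Threshold

**Classes of patterns.** Write $m_L(s,t)=\langle\phi_L(s),\phi_L(t)\rangle$ with $\phi_L(s)\in\mathbb R^r$. Add a symbol $0$ with $\phi_L(0)=0$, and extend every function on $\mathcal A$ by the value zero there.

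The distances $|\phi_L(s)-\phi_L(t)|$ are nondecreasing in $L$. Call $s$ and $t$ equivalent if their distance stays bounded. Then $\mathcal A_\infty$ is the complement of the class of $0$, and it is nonempty because $(m_L)$ is unbounded. Let $\mathcal X$ be the space of functions that are constant on classes. Such functions vanish outside $\mathcal A_\infty$.

*Claim.* Every $x\in\mathcal X$ is a limit of vectors $x_L$ with
$$x_Lx_L^\top\preceq\delta_L\Psi(m_L),\qquad\delta_L\to0. \tag{13}$$

To prove this, let $g^0_L(z)=x(s)$, where $\phi_L(s)$ is a point nearest to $z$. Let $Z$ be standard Gaussian in $\mathbb R^r$. The point nearest to $\phi_L(s)+Z$ lies within $2|Z|$ of $\phi_L(s)$. Hence $g_L^0(\phi_L(s)+Z)\to x(s)$ boundedly, including for $s=0$.

Subtract $a_0+\sum_ia_i\operatorname{sign}(z_i)$ from $g_L^0$ so that the result $g_L$ is orthogonal to $1,Z_1,\dots,Z_r$. These coefficients tend to 0. Therefore
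$$x_L(s):=\mathbb Eg_L(\phi_L(s)+Z)\to x(s),\qquad\delta_L:=\mathbb Eg_L(Z)^2\to0.$$
By the orthogonality,
$$x_L(s)=\mathbb E\Big[g_L(Z)\Big(e^{\langle\phi_L(s),Z\rangle-|\phi_L(s)|^2/2}-1-\langle\phi_L(s),Z\rangle\Big)\Big].$$
The functions in parentheses have Gram matrix $e^{m_L}-1-m_L$, taken entrywise. This matrix is $\preceq\Psi(m_L)$, because $\mathbb E(\theta^*)^j\ge1$ for all $j$. Cauchy–Schwarz gives (13).

**A stable target.** By (1) and (13), $(G_2x_L)(G_2x_L)^\top\preceq\delta_Lm_{L+2}$. So for $s,t\in\mathcal A\cup\{0\}$,
$$|G_2x_L(s)-G_2x_L(t)|^2\le\delta_L\,|\phi_{L+2}(s)-\phi_{L+2}(t)|^2.$$
Letting $L\to\infty$ shows that $G_2\mathcal X\subset\mathcal X$. Taking $x=\mathbf 1_{\mathcal A_\infty}$ shows that the last condition of the theorem forces $\mathcal A_\infty=\mathcal A$.

Next, $G_2\mathcal X$ separates any two classes $S\neq S'$. Let $w_S=\mathbf 1_S/\alpha(S)$, with $w_S=0$ for the class of $0$, and put $w=w_S-w_{S'}$. The values of $G_2w$ on $S$ and $S'$ differ by
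$$\sum_s\alpha_sw(s)\,(G_2w)(s)=|MJw|^2.$$
If this were zero, then
$$\Big|\sum_s\alpha_sw(s)\phi_L(s)\Big|^2=(Jw)^\top MQ_{L-1}M\,Jw=0\quad\text{for all }L.$$
But the vector on the left stays within bounded distance of $\phi_L(s)-\phi_L(s')$ for $s\in S$ and $s'\in S'$, so it diverges.

A generic $x\in\mathcal X$ is therefore nonzero throughout $\mathcal A_\infty$, and $G_2x$ takes different values on different classes. Fix such an $x$. Hermite interpolation gives a polynomial $q(z)=\sum_{i=2}^Dq_iz^i$ with
$$q(G_2x(s))=x(s),\qquad q'(G_2x(s))=0\qquad(s\in\mathcal A). \tag{14}$$

**One amplification round.** For a centered statistic $f$ of a branch, track
$$e(f)=|\mu(f)-Jx|,\qquad\gamma(f)=\mathbb Ef^2,\qquad V(f)=\max_{s\in\mathcal A}\mathbb E[f^2\mid s].$$
Let $n_0=\lfloor\theta_{\min}d/(2D)\rfloor$. The root has at least $Dn_0$ children with a probability $1-o(1)$ that does not depend on its pattern. In that case choose $D$ disjoint groups of $n_0$ children at random, and set
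$$T_i=\frac{\sqrt d}{n_0}\sum_{j\in\text{group }i}(\mathsf Hf)_j,\qquad g=\sum_{i=2}^Dq_i\,T_1\cdots T_i.$$
Otherwise set $g=0$. The new statistic is $f^+=g-\mathbb Eg$.

Assume that $e(f),\gamma(f)\le1$ and that $V(f)$ is bounded along the limit. Below, $C$ depends only on the model, $x$ and $q$. The $o(1)$ terms depend on $f$ only through the bound on $V(f)$.

Given root pattern $s$ and enough children, the $T_i$ are independent. By (5), their common mean is
$$\bar T_s=\sqrt{\pi/p_s}\,\big((M^\pi)^2\mu(f)\big)_s.$$
Thus $\mathbb E[g\mid s]=(1-o(1))\,q(\bar T_s)$. Also,
$$\operatorname{Var}(T_i\mid s)\le C\sum_tP(s,t)\,\mathbb E[(\mathsf Hf)^2\mid t].$$

*Normal root.* Here $P(s,t)\le p_t/p_s$, so (6) gives $\mathbb E[T_i^2\mid s]\le C\gamma(f)$. Moreover $|\bar T_s|\le C\sqrt\pi$. Since $q$ vanishes to second order at 0,
$$\mathbb E[g^2\mid s]\le C\gamma(f)^2,\qquad|\mathbb E[g\mid s]|\le C\pi\qquad(s\in\mathcal N). \tag{15}$$

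*Abnormal root.* Here $P(s,\mathcal A)=O(\pi+d^{-1/2})$, and $V(\mathsf Hf)$ is bounded by (5). Therefore, for $s\in\mathcal A$,
$$\operatorname{Var}(T_i\mid s)\le C\gamma(f)+o(1),\qquad|\bar T_s-G_2x(s)|\le Ce(f)+o(1). \tag{16}$$

It follows that $\mathbb Eg=O(\pi)$, and that the normal coordinates of $\mu(f^+)$ are $O(\sqrt\pi)$. Combining (14)–(16) gives, for a constant $C_0\ge1$ and small $\pi$,
$$e(f^+)\le C_0e(f)^2+o(1),\qquad\gamma(f^+)\le C_0(\gamma(f)^2+\pi),\qquad V(f^+)\le C_0. \tag{17}$$

**Initialization.** Fix $L$ with $\delta_L<1/(8C_0)$ and $|x_L-x|<1/(8C_0)$. By (9) and (13), $(Jx_L)(Jx_L)^\top\preceq\delta_LQ_L$. Hence some $a$ in the range of $Q_L$ satisfies
$$Q_La=Jx_L,\qquad a^\top Q_La\le\delta_L.$$
The statistic $a^\top v^{(L)}$ then has $\mu\to Jx_L$ and $\limsup\gamma\le\delta_L$.

By (11) and $\mu(f)=\mathbb E[fv^{(L)}]$, suitable clipping levels make $f_0=a^\top\hat v^{(L)}$ satisfy $e(f_0),\gamma(f_0)\le1/(4C_0)$ for small $\pi$. Repeated use of (5), starting from the bounded messages $z$, shows that $V(f_0)$ is bounded.

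The coefficients $a^\top M^kJ$ of $f_0$ depend on $M$ only through the $G_k$. Indeed, by (9), $a$ lies in the span of the columns of the matrices $M^kJ$. The $G_k$ and $\alpha$ determine all inner products among these columns.

**Iteration.** Run $\lceil\log_2\log_2(1/\pi)\rceil+2$ rounds from $f_0$. By (17), $V$ stays bounded, so the $o(1)$ terms are uniform over the rounds. We have $e(f^+)\le e(f)/4+o(1)$, so the final $e$ is $o(1)$.

While $\gamma^2\ge\pi$, each round replaces $2C_0\gamma\le1/2$ by at most its square. Afterward $\gamma\le2C_0\pi$. The final $\gamma$ is thus $O(\pi)$.

Compute $g$ once more at the root of the full tree, and flag the root if $|g|>\frac12\min_{\mathcal A_\infty}|x|$. By (15), a normal root is flagged with probability $O(\pi^2)$. By (16), $g\to x(s)$ in probability given $s\in\mathcal A_\infty$, so such a root is flagged with probability $1-o(1)$. The precision is therefore $1-O(\pi)$. When $\mathcal A_\infty=\mathcal A$, AUPRC is at least the product of precision and recall, which tends to 1. ∎

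## H Proof of Theorem 3

**The divergence.** By Lemma 1, the $G_k$ are the coefficients of $\rho$ against the orthonormal polynomials of $\rho_0$. If $\Gamma<\infty$, Parseval's identity gives $\Gamma=\sum_{k\ge1}G_k^2$. Conversely, suppose this sum is finite. Then $\sum_kG_kU_k(\omega/2)\,d\rho_0$ has the same moments as $\rho$. Both measures have compact support, so they are equal and $\Gamma<\infty$.

**The threshold.** If the nondecreasing sequence (1) is bounded, its limit satisfies $m=\Gamma\Psi(m)$. Since $\Psi>0$, this forces $\Gamma<\infty$. Conversely, any $m\ge0$ with $\Gamma\Psi(m)\le m$ bounds the sequence, by induction. The cases $\Gamma\in\{0,\infty\}$ follow.

For $0<\Gamma<\infty$, the convex function
$$\Gamma\Psi(m)-m=\Gamma e^{\Delta^2+m}-\Gamma-(1+\Gamma)m$$
is positive for $m\le0$. Its minimum over the real line is
$$1-(1+\Gamma)\big(\log(1+1/\Gamma)-\Delta^2\big).$$
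This is nonpositive exactly when $\Delta^2$ is at most the right side of (3).

**The disparity bound.** Write $\mathcal A=\{a\}$. Then $h^a=P(a,a)$, so $b=G_1$.

Next, $1-h(t)-\pi=\pi(W(t,a)-1)$. By degree balance, the mean of this quantity under $\beta$ is $O(\pi/\sqrt d)$. Hence
$$\kappa=\sum_{t\in\mathcal N}M_{at}^2=G_2-b^2.$$

Let $\nu$ be the spectral measure of $M$ at coordinate $a$. It has moments $G_k$, mean $b$ and variance $\kappa$. If $\kappa=0$, then $G_k=b^k$ and equality holds in (4). If $\Gamma=\infty$, there is nothing to prove. Otherwise $\nu$ is supported in $(-1,1)$, and
$$\Gamma=\sum_{k\ge1}b^{2k}+2\Big(\int\frac{d\nu(z)}{1-bz}-\frac1{1-b^2}\Big)+\sum_{k\ge1}(G_k-b^k)^2 .$$
The middle term is nonnegative by Jensen's inequality. The last sum is at least its $k=2$ term, which is $\kappa^2$. This proves (4). ∎
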